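\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ax}{Property}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{On the Conflict Between Kleinberg's Consistency Axiom and Convex Cluster Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-means algorithm violates Kleinberg's consistency axiom, even on Euclidean data. K{\l}opotek and K{\l}opotek asked whether the fault lies with $k$-means or is shared by all algorithms working in Euclidean space. We show that it lies with the shape of the clusters. For all $m\ge2$ and $k\ge2$, no function that splits data in $\R^m$ into $k$ clusters with disjoint convex hulls is both consistent and stable. Stability means that a vanishing fraction of added points is classified by a fixed partition of the space, as it is by $k$-means. We assume no objective function, no cluster centers, no richness and no scale-invariance. For two clusters the impossibility persists when consistency is required only along continuous deformations of the data, and in this form it holds exactly for $m\ge2$. Any two of the three properties can be met, and so can all three once spheres are admitted as cluster boundaries. The proof shows that consistency forces every flat boundary to compare mean squared distances, and then constructs planar data that no such boundary can split.
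\end{abstract}

\section{Introduction}

Cluster analysis divides data into groups of similar objects. For data in $\R^m$ the most common methods also divide the space itself, into convex cells, so that a new point can be given a label. This paper asks whether a method of this kind can satisfy the best known axioms for clustering, those of Kleinberg \cite{Kleinberg}.

\begin{definition}
A \emph{data set} is a finite sequence $Z=(z_i)$ of distinct points of $\R^m$. A \emph{$k$-clustering function} $f$ assigns to each data set with at least $k$ points a partition $f(Z)$ of its indices into $k$ nonempty \emph{clusters}. Given a partition $\Gamma$, a data set $Z'$ is a \emph{$\Gamma$-transformation} of $Z$ if $\|z'_i-z'_l\|\le\|z_i-z_l\|$ for $i,l$ in the same cluster and $\|z'_i-z'_l\|\ge\|z_i-z_l\|$ for $i,l$ in different clusters.
\end{definition}

\begin{ax}[consistency \cite{Kleinberg}]
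If $Z'$ is an $f(Z)$-transformation of $Z$, then $f(Z')=f(Z)$.
\end{ax}

Both data sets lie in the same space $\R^m$, so this asks less than Kleinberg's axiom for arbitrary distances. The following version asks less still.

\begin{ax}[continuous consistency \cite{Continuous}]
Let $Z(\tau)$, $0\le\tau\le1$, be a continuous path of data sets such that $Z(\tau')$ is an $f(Z(0))$-transformation of $Z(\tau)$ whenever $\tau\le\tau'$. Then $f(Z(1))=f(Z(0))$.
\end{ax}

Kleinberg proved that consistency contradicts scale-invariance and richness when the number of clusters is free. That contradiction disappears when $k$ is fixed. Yet $k$-means-ideal, which minimizes
\begin{equation}\label{eq:Q}
Q(\Gamma)=\sum_{C\in\Gamma}\frac1{|C|}\sum_{\{i,l\}\subseteq C}\|z_i-z_l\|^2 ,
\end{equation}
is not consistent. K{\l}opotek and K{\l}opotek \cite{KK} showed this in $\R^3$ and asked whether it is a peculiarity of $k$-means or a fate of all algorithms in Euclidean space. They suggested that an axiomatic system has to take account of the shape of clusters, and of the user's interest in a partition of the sample space. We turn these two suggestions into properties.

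\begin{ax}[convexity \cite{FisherVanNess}]
The clusters of $f(Z)$ always have pairwise disjoint convex hulls.
\end{ax}

\begin{definition}\label{def:regular}
Let $X,Y\subset\R^m$ be finite sets. An \emph{$(N,\varepsilon)$-sample of $X$ with added points $Y$} is a data set that lists, in any order, the points of $Y$ and $N$ further points within distance $\varepsilon$ of each point of $X$.

The set $X$ is \emph{regular} for $f$ if there are disjoint open sets $R_1,\dots,R_k$, whose union $R$ is dense in $\R^m$ and contains $X$, with the following property. For every finite $Y\subset R$ and every sufficiently large $N$ there is $\varepsilon>0$ such that, on each $(N,\varepsilon)$-sample of $X$ with added points $Y$, the clusters of $f$ are the parts of the sample lying in $R_1,\dots,R_k$.
\end{definition}

\begin{ax}[stability]
For each $n\ge k$, the regular sets are dense among the $n$-point subsets of $\R^m$.
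\end{ax}

Thus a large sample determines a partition of the space, and a few added points are classified by it without disturbing it. We ask this only for a dense family of $X$, so nothing is required at ties. For $k$-means the sets $R_j$ are the open Voronoi cells. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $m\ge2$.
\begin{enumerate}
\item[(i)] For each $k\ge2$, no $k$-clustering function on $\R^m$ is convex, stable and consistent.
\item[(ii)] No $2$-clustering function on $\R^m$ is convex, stable and continuously consistent.
\end{enumerate}
\end{theorem}

So no change of the loss, of the notion of center or of the search procedure can make $k$-means consistent, as long as it remains stable and its cells remain convex. The paper establishes the following.
\begin{itemize}
\item We reduce Theorem \ref{thm:main} to an impossibility theorem for methods that output convex regions of the space. That theorem needs no stability assumption (Section \ref{sec:regions}).
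\item We prove that a consistent method with convex regions has to separate two clusters by comparing the mean squared distances to them. No smoothness of the method is assumed (Sections \ref{sec:two} and \ref{sec:boundary}).
\item We construct planar data on which every partition disagrees with this comparison, which completes the proof (Section \ref{sec:pinwheel}).
\item We show that none of the three properties can be dropped, that the conflict vanishes for spherical boundaries, and that part (ii) fails for $m=1$ (Section \ref{sec:examples}).
\end{itemize}
Earlier results are reviewed in Section \ref{sec:prev}, and Section \ref{sec:concl} lists what remains open.

\section{Previous work}\label{sec:prev}

The closest result is due to Kleinberg \cite[Theorem 4.1]{Kleinberg}. He considered functions that choose $k$ data points as centers so as to minimize the sum of $g(\text{distance to the nearest center})$, for a continuous, nondecreasing and unbounded $g$, and showed that none is consistent. His argument uses the form of the objective and distances that are not confined to a fixed dimension. The Euclidean example in \cite{KK} concerns $k$-means alone. Theorem \ref{thm:main} assumes nothing about how the clusters are computed, and it holds already in the plane.

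Positive results avoid convexity or change the axioms. Single linkage with fixed $k$ is consistent and was characterized by Zadeh and Ben-David \cite{Zadeh}. Ackerman et al.\ \cite{ABL} classify further methods by their properties. Cohen-Addad et al.\ \cite{Redemption} require consistency only while the optimal number of clusters is unchanged, and Kuroda et al.\ \cite{Kuroda} satisfy analogues of all three axioms with hierarchical outputs. To accommodate $k$-means, the papers \cite{KK,Continuous,Gaps} alter the transformations or demand wide gaps between clusters. In \cite{Continuous} it is shown that continuous $\Gamma$-transformations are scarce in a fixed dimension. Part (ii) of our theorem shows that there are nevertheless enough of them to produce a contradiction.

Hopcroft and Kannan \cite{HK} observed that $k$-means restricted to clusters of equal size is consistent. It is also convex. It is not stable, because it has to cut through tight groups of points to keep the sizes equal.

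Convexity was proposed as an admissibility condition by Fisher and Van Ness \cite{FisherVanNess}. Our stability property is modeled on the convergence of $k$-means centers proved by Pollard \cite{Pollard} and on the robustness to small added sets studied by Ackerman et al.\ \cite{Oligarchies}.

The equilibria of Section \ref{sec:pinwheel} resemble the individual preference stable clusterings of Ahmadi et al.\ \cite{IP}, who found four points in the plane with no such $2$-clustering. Their notion uses unsquared distances and excludes a point from the average over its own cluster. Ours uses squared distances and includes the point, and it calls for a different construction.

\section{From partitions of a sample to partitions of the space}\label{sec:regions}

\begin{definition}
Fix $n\ge k$. A \emph{convex region rule} consists of a dense family $\cD$ of $n$-point subsets of $\R^m$ and, for each $X\in\cD$, a collection of $k$ open \emph{regions}. The regions have pairwise disjoint convex hulls, each of them meets $X$, and their union $R(X)$ is dense and contains $X$.
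\end{definition}

We enumerate $X=(x_1,\dots,x_n)$ in any order. The regions do not depend on the order. They induce a partition $\Gamma(X)$ of $\{1,\dots,n\}$, and $R_A(X)$ denotes the region of the cluster $A$. A \emph{marked set} is a pair $(X,x)$ with $X\in\cD$ and $x\in R(X)\setminus X$. We view it as a data set in which $x$ has index $*$, and write $\Gamma(X,x)$ for the partition of $\{1,\dots,n,*\}$ induced by the regions of $X$.

A $\Gamma$-transformation is \emph{strict} if its inequalities are strict for all $i\ne l$. A \emph{strict path} for $\Gamma$ is a piecewise $C^1$ path of data sets, defined on $[0,1]$, along which each distance within a cluster has negative derivative and each distance between clusters has positive derivative. This includes one-sided derivatives at the ends of the pieces. Strict paths can be concatenated. They remain strict under $C^1$-small perturbations, so their endpoints can be moved freely within a neighborhood.

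\begin{definition}
A convex region rule is \emph{consistent} if $\Gamma(X',x')=\Gamma(X,x)$ for all marked sets such that $(X',x')$ is a strict $\Gamma(X,x)$-transformation of $(X,x)$. It is \emph{continuously consistent} if this equality holds whenever a strict path for $\Gamma(X,x)$ leads from $(X,x)$ to $(X',x')$.
\end{definition}

This is Kleinberg's axiom applied to the data together with one new point. Sections \ref{sec:two}--\ref{sec:pinwheel} prove the following.

\begin{theorem}\label{thm:regions}
For each $k\ge2$ there is $n_0$ such that for $m\ge2$ and $n\ge n_0$ no convex region rule is consistent. If $k=2$, none is continuously consistent.
\end{theorem}

Theorem \ref{thm:main} follows from it by the next statement.

\begin{theorem}\label{thm:bridge}
If a convex and stable $k$-clustering function $f$ is (continuously) consistent, then for every $n\ge k$ there is a (continuously) consistent convex region rule.
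\end{theorem}

\begin{proof}
Let $\cD$ consist of the regular $n$-point sets, with regions chosen as in Definition \ref{def:regular}. Taking $Y=\emptyset$ and $\varepsilon$ small shows that each region meets $X$, because $f$ returns $k$ nonempty clusters. If the hulls of two regions met, so would the hulls of two finite subsets of them. Adding these subsets to a sample would contradict the convexity of $f$.

Let $(X',x')$ be a strict $\Gamma(X,x)$-transformation of $(X,x)$. Choose $N$ large enough both for $X$ with added point $x$ and for $X'$ with added point $x'$. Take distinct small vectors $o_1,\dots,o_N$. Let $Z$ consist of $x$ and all $x_i+o_j$, and let $Z'$ consist of $x'$ and all $x'_i+o_j$, indexed in the same way. Distances between points with the same $i$ are equal in $Z$ and $Z'$. If the $o_j$ are small enough, all other distances change in the same direction as the corresponding distances in the marked sets. Hence $Z'$ is an $f(Z)$-transformation of $Z$, so $f(Z')=f(Z)$ and $\Gamma(X',x')=\Gamma(X,x)$.

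In the continuous case attach the same vectors $o_j$ to the points along the whole strict path. By compactness the derivatives keep their signs when the $o_j$ are small, so continuous consistency of $f$ applies.
\end{proof}

\section{Two clusters and one new point}\label{sec:two}

In this section and the next, $m\ge2$ and we fix a convex region rule. We assume that it is consistent, or that $k=2$ and it is continuously consistent.

Fix a partition $\Gamma$ for which the family $\cD_\Gamma$ of enumerated sets $X\in\cD$ with $\Gamma(X)=\Gamma$ is nonempty. Fix two clusters $A,B\in\Gamma$. Put $I=A\cup B$ and $X_I=(x_i)_{i\in I}$. The letter $W$ denotes a data set $(w_i)_{i\in I}$. We collect the situations in which consistency dictates the answer.
\begin{itemize}
\item $U$ is the set of endpoints $W$ of strict paths for $\{A,B\}$ that start at $X_I$ for some $X\in\cD_\Gamma$.
\item $\cA$ is the set of endpoints $(W,y)$ of strict paths for $\{A\cup\{*\},B\}$ that start at $(X_I,x)$ for some marked set with $X\in\cD_\Gamma$ and $x\in R_A(X)$.
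\item $\cB$ is defined in the same way, with $A$ and $B$ interchanged.
\end{itemize}
These sets are open, and $\cA,\cB\subseteq U\times\R^m$. Each is closed under following a strict path of its own kind. Each is invariant under permutations of the indices within $A$ and within $B$. Write $\cA_W=\{y:(W,y)\in\cA\}$, and similarly $\cB_W$.

We need a supply of strict paths. Suppose that a data set has two clusters, strictly separated by a hyperplane whose unit normal $\eta$ points to the second one. Let $\xi(\tau)$ be any smooth path of data sets starting there. Let $\chi_i$ be $1$ on the second cluster and $0$ on the first. Then
\begin{equation}\label{eq:pull}
z_i(\tau)=e^{-\kappa\tau}\xi_i(\tau)+L\tau\chi_i\eta
\end{equation}
is a strict path if first $\kappa$ and then $L$ is taken large. Indeed, the logarithmic derivative of a distance within a cluster is $-\kappa+O(1)$. The vector from a point of the first cluster to a point of the second is $\Delta=\Delta_0(\tau)+L\tau\eta$, where $\|\Delta_0\|,\|\dot\Delta_0\|\le C$ and $\ip{\Delta_0(0)}{\eta}\ge\gamma>0$, with $C,\gamma$ independent of $L$. Hence
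\[
\ip{\Delta}{\dot\Delta}\ge L\bigl(\gamma+(L-C)\tau\bigr)-C(C+L\tau)=L\gamma-C^2+L\tau(L-2C)>0
\]
for large $L$.

\begin{theorem}\label{thm:sets}
\begin{enumerate}
\item[(a)] For $W\in U$, the sets $\conv\cA_W$ and $\conv\cB_W$ are disjoint.
\item[(b)] For $W\in U$, we have $w_a\in\conv\cA_W$ for $a\in A$ and $w_b\in\conv\cB_W$ for $b\in B$.
\item[(c)] $U$ is connected.
\item[(d)] If $X\in\cD_\Gamma$ and $x\in R_A(X)$, then $(X_I,x)\in\overline{\cA}$. The same holds for $B$ and $\cB$.
\item[(e)] $\cA\cup\cB$ is dense in $U\times\R^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first describe how to restore the other clusters. Let $W\in U$ and let $Y\subset\cA_W\cup\cB_W$ be finite and nonempty. Extend $W$ to an $n$-tuple $\widetilde W$ by placing each cluster other than $A,B$ at a single point, with these points very far from one another, from $W$ and from $Y$. Take $X'\in\cD$ close to $\widetilde W$. Since $R(X')$ is open and dense, there are arbitrarily small vectors $o$ with $Y+o\subset R(X')$.

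For each $y\in Y$, the marked set $(X',y+o)$ is a strict transformation of the marked set from which $(W,y)$ was reached. If $k=2$, it is the endpoint of a strict path from that marked set. Our assumption on the rule gives
\begin{equation}\label{eq:complete}
X'\in\cD_\Gamma,\qquad (Y\cap\cA_W)+o\subset R_A(X'),\qquad (Y\cap\cB_W)+o\subset R_B(X').
\end{equation}

(a) If the hulls met, a finite $Y$ would witness this. By \eqref{eq:complete} the hulls of $R_A(X')$ and $R_B(X')$ would meet as well.

(b) Take a strict path $W(\tau)$ from some $X_I$ to $W$, and add the point $y(\tau)=w_a(\tau)+(2-\tau)o$. For every small $o\ne0$ this point starts in $R_A(X)\setminus X$, and the enlarged path is strict for $\{A\cup\{*\},B\}$. So $\cA_W$ contains a punctured ball around $w_a$. The case of $B$ is symmetric.

(c) Let $W,W'\in U$. By (a) and (b), in each of them a hyperplane strictly separates $A$ from $B$. A smooth family of rotations can be superposed on any strict path, so $U$ is invariant under the connected group $SO(m)$. We may therefore assume that the two hyperplanes have the same oriented normal $\eta$. As $m\ge2$, there is a smooth path $\xi$ of data sets from $W$ to $W'$. Apply \eqref{eq:pull}, with common $\kappa$ and $L$, to $\xi$ and to the constant path at $W'$. The two resulting paths lie in $U$ and have the same endpoint.

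(d) Let $x\notin X$. The points indexed by $A\cup\{*\}$ and by $B$ have disjoint hulls, so \eqref{eq:pull} gives a strict path starting at $(X_I,x)$. All its later points lie in $\cA$. The case $x\in X$ follows by taking a limit.

(e) Let $(W,y)\in U\times\R^m$. The set $\cA_W$ is open and nonempty, so it contains the vertex set $Y$ of an $m$-dimensional simplex $S$. Choose an interior point $q\ne y$ of $S$. In forming $\widetilde W$, place the other clusters far beyond $q$ on the ray from $y$ through $q$. Choose $o$ so that also $y+o\in R(X')$.

By \eqref{eq:complete}, $S+o\subset\conv R_A(X')$. For $l\notin I$ the segment from $y+o$ to $x'_l$ meets $S+o$, so $y+o$ cannot lie in the region of $x'_l$. Hence $y+o\in R_A(X')\cup R_B(X')$. By (d), the pair $(X'_I,y+o)$ belongs to $\overline{\cA\cup\cB}$, and it is as close to $(W,y)$ as we wish.
\end{proof}

For a fixed open ball, the set of $W\in U$ for which $\cA_W\cup\cB_W$ meets the ball is open, and it is dense by (e). By Baire's theorem, the set
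\[
U'=\{W\in U:\ \cA_W\cup\cB_W\text{ is dense in }\R^m\}
\]
is dense in $U$. For $W\in U'$, parts (a) and (b) give a unique affine function $h_W$ with unit gradient such that
\begin{equation}\label{eq:h}
\cA_W\text{ is a dense subset of }\{h_W<0\},\qquad \cB_W\text{ is a dense subset of }\{h_W>0\}.
\end{equation}

\section{Consistency determines the cluster boundaries}\label{sec:boundary}

We now find out how $h_W$ depends on $W$. The idea is to swing the data around the new point $y$ at fixed distances from it, folding $A$ towards one ray and $B$ towards the opposite ray. This is a $\Gamma$-transformation whichever cluster $y$ belongs to. So the label of $y$ can depend only on its distances to the data. Flatness of the boundary then forces the dependence to be linear in the squared distances.

Put $\sigma_i=1$ for $i\in A$ and $\sigma_i=-1$ for $i\in B$. Let $\one\in\R^I$ be the all-ones vector, and let a dot denote the scalar product in $\R^I$. The \emph{profile} $u(W,y)\in\R^I$ has coordinates $\|y-w_i\|^2$.

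\begin{theorem}\label{thm:local}
For every $W^0\in U$ there are $\nu\in\R^I$ and $c\in\R$, with $\nu\cdot\one=0$ and $\nu\cdot\sigma=1$, such that $h_W$ is a positive multiple of the function $y\mapsto\nu\cdot u(W,y)-c$ for all $W\in U'$ near $W^0$.
\end{theorem}

\begin{proof}
For $W\in U$, let $H(W)$ be the set of limits of $h_{W^j}$ along sequences $W^j\to W$ in $U'$. It is nonempty, since $h_{W^j}$ has unit gradient and vanishes somewhere in $\conv W^j$.

Fix $h^0\in H(W^0)$, with gradient $\eta$. Since $\cA$ is open, $h^0\le0$ on $\cA_{W^0}$, and since $\cA_{W^0}$ is open the inequality is strict. Likewise $h^0>0$ on $\cB_{W^0}$. Theorem \ref{thm:sets}(b) now gives $\sigma_ih^0(w^0_i)<0$ for all $i$.

Choose $y^0$ with $h^0(y^0)=0$ that lies on no line through two points of $W^0$. This is possible because $m\ge2$ and each such line meets the hyperplane at most once.

\medskip\noindent\emph{Step 1: folding.}
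We claim that $(W^0,y^0)$ has a neighborhood $\cN$ in which there are no pairs $(W,y)\in\cA$ and $(W',y')\in\cB$ with
\begin{equation}\label{eq:compare}
\sigma_iu_i(W',y')<\sigma_iu_i(W,y)\quad\text{for all }i\in I.
\end{equation}
Describe a pair $(W,y)$ by $y$, the radii $r_i=\|y-w_i\|$ and the unit vectors $v_i=\sigma_i(y-w_i)/r_i$. Then
\begin{equation}\label{eq:cos}
\|w_i-w_l\|^2=r_i^2+r_l^2-2\sigma_i\sigma_lr_ir_l\ip{v_i}{v_l}.
\end{equation}
For $(W^0,y^0)$ the vectors $v^0_i$ are distinct and satisfy $\ip{v_i^0}{\eta}>0$. Let $v^0_i(\tau)$ follow the flow $\dot v=\eta-\ip{v}{\eta}v$ on the unit sphere. The vectors remain distinct, their $\eta$-components remain positive, and for $i\ne l$
\[
\frac{d}{d\tau}\ip{v^0_i}{v^0_l}=\bigl(\ip{v^0_i}{\eta}+\ip{v^0_l}{\eta}\bigr)\bigl(1-\ip{v^0_i}{v^0_l}\bigr)>0 .
\]
By \eqref{eq:cos}, the points $w_i$ given by $(y^0,r^0,v^0(\tau))$ follow a strict path for $\{A,B\}$.

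Now let $(y,r,v)$ be close to $(y^0,r^0,v^0)$, and let $r^*$ be close to $r^0$. Move $y$ linearly to $y^0$ and $r$ linearly to $r^*$. Let $v_i(\tau)$ be the normalization of $v_i^0(\tau)+(1-\tau)(v_i-v_i^0(0))$. This path is $C^1$-close to the previous one, so the points $w_i$ again follow a strict path for $\{A,B\}$. Its endpoint $(y^0,r^*,v^0(1))$ depends only on $r^*$.

Suppose that \eqref{eq:compare} holds, and apply this construction to both pairs with $r^*=(r+r')/2$. The point $y$ strictly approaches each point of $A$ and recedes from each point of $B$, while $y'$ does the opposite. The common endpoint therefore lies in $\cA\cap\cB$. This contradicts Theorem \ref{thm:sets}(a) and proves the claim.

\medskip\noindent\emph{Step 2: a function of the profile.}
Take $\cN=\cW\times D$ bounded, with $\cW\subset U$ open and $D$ an open ball centered at $y^0$. Make it so small that also
\begin{equation}\label{eq:side}
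\sigma_i\ip{y-w_i}{\eta}>0\quad\text{for all }(W,y)\in\cN\text{ and }i\in I.
\end{equation}
By \eqref{eq:h} and the choice of $h^0$, the set $\cA\cap\cN$ is nonempty. For $u\in\R^I$ define
\[
F(u)=\inf_{(W,y)\in\cA\cap\cN}\ \max_{i\in I}\ \sigma_i\bigl(u_i-u_i(W,y)\bigr),
\]
and put $\Phi(W,y)=F(u(W,y))$. The function $F$ is Lipschitz, is nondecreasing in each $\sigma_iu_i$, and satisfies
\begin{equation}\label{eq:shift}
F(u+\lambda\sigma)=F(u)+\lambda\qquad(\lambda\in\R).
\end{equation}
By definition $\Phi\le0$ on $\cA\cap\cN$, and by Step 1 $\Phi\ge0$ on $\cB\cap\cN$. By \eqref{eq:side} and \eqref{eq:shift}, $\Phi(W,\cdot)$ increases strictly in the direction $\eta$ within $D$. It follows that
\begin{equation}\label{eq:sign}
\sgn\Phi(W,y)=\sgn h(y)\quad\text{for }W\in\cW,\ h\in H(W),\ y\in D.
\end{equation}
Indeed, \eqref{eq:h} and the continuity of $\Phi$ give $\Phi(W,\cdot)\le0$ on the open set $D\cap\{h<0\}$, and strict monotonicity makes this inequality strict. The other side is symmetric, and on $\{h=0\}$ we use continuity.

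In particular $H(W^0)=\{h^0\}$. By a diagonal argument, $h^j\to h^0$ whenever $W^j\to W^0$ and $h^j\in H(W^j)$.

\medskip\noindent\emph{Step 3: parabolas in the zero set of $F$.}
Fix a unit vector $e\perp\eta$ and $t>0$ with $y^0+te\in D$. Put $u^0=u(W^0,y^0)$ and $p^0_i=\ip{w^0_i-y^0}{e}$. No $w^0_i$ lies on the line $y^0+\R e$. So there are unit vectors $q_i\perp e$ for which the formula
\[
w_i(u,p)=y^0+p_ie+\sqrt{u_i-p_i^2}\;q_i
\]
gives $W(u^0,p^0)=W^0$, with all the square roots positive. Choose an open ball $O$ around $p^0$ such that $W(u,p)\in\cW$ for all $p\in O$ and all $u$ near $u^0$. Note that
\begin{equation}\label{eq:parabola}
u\bigl(W(u,p),\,y^0+se\bigr)=u-2sp+s^2\one .
\end{equation}

By Rademacher's theorem $F$ is differentiable almost everywhere. By \eqref{eq:shift}, its points of differentiability are invariant under shifts along $\sigma$. Since $F(u^0)=0$, we can choose points of differentiability $u^j\to u^0$ with $F(u^j)=0$. Their gradients $\nu^j$ satisfy $\sigma_i\nu^j_i\ge0$ and $\nu^j\cdot\sigma=1$. Passing to a subsequence, assume that $\nu^j\to\nu$.

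Let $p\in O$, $W=W(u^j,p)$ and $h\in H(W)$. The function $\Phi(W,\cdot)$ vanishes at $y^0$ and is differentiable there, with gradient
\[
g=2\sum_i\nu^j_i(y^0-w_i),\qquad \ip{g}{e}=-2\,\nu^j\cdot p .
\]
By \eqref{eq:side}, $\ip{g}{\eta}>0$, so $g\ne0$. By \eqref{eq:sign}, the hyperplane $\{h=0\}$ passes through $y^0$ and $g$ is normal to it. We use this twice.

First take $p=p^0$ and let $j\to\infty$. The hyperplanes converge to $\{h^0=0\}$, which is parallel to $e$, and the vectors $g$ are bounded. Hence $\nu\cdot p^0=0$.

Next take any $p\in O$ with $\nu\cdot p=0$, and put $p^j=p-(\nu^j\cdot p)\sigma$. Then $p^j\to p$ and $\nu^j\cdot p^j=0$. So the hyperplane of $W(u^j,p^j)$ contains the line $y^0+\R e$. Using \eqref{eq:sign} and \eqref{eq:parabola}, and letting $j\to\infty$, we obtain
\begin{equation}\label{eq:zero}
F(u^0-2sp+s^2\one)=0\quad\text{for all }p\in O\cap\nu^\perp\text{ and }0\le s\le t.
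\end{equation}

\medskip\noindent\emph{Step 4: linearity.}
Suppose that $\nu\cdot\one\ne0$. Then the map $(s,p)\mapsto u^0-2sp+s^2\one$ has surjective derivative on the nonempty set $(0,t)\times(O\cap\nu^\perp)$. Indeed, the derivatives in $p$ span $\nu^\perp$, and the derivative in $s$ lies outside $\nu^\perp$. By \eqref{eq:zero}, $F$ vanishes on an open set, contrary to \eqref{eq:shift}. So $\nu\cdot\one=0$.

Put $c=\nu\cdot u^0$ and $y^1=y^0+te$. For $s=t$, the points in \eqref{eq:zero} fill a neighborhood of $u(W^0,y^1)$ in the hyperplane $\{\nu\cdot u=c\}$. By \eqref{eq:shift} and $\nu\cdot\sigma=1$, we have $F(u)=\nu\cdot u-c$ near $u(W^0,y^1)$.

The function $y\mapsto\nu\cdot u(W,y)-c$ is affine because $\nu\cdot\one=0$. For $W\in U'$ near $W^0$, \eqref{eq:sign} shows that it has the same sign as $h_W$ on a fixed small ball around $y^1$. Both signs occur on that ball, since $h_W$ is close to $h^0$ and $h^0(y^1)=0$. Hence the two affine functions are positive multiples of each other.
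\end{proof}

For a cluster $C$ of $X$, let
\[
M_C(x)=\frac1{|C|}\sum_{i\in C}\|x-x_i\|^2
\]
be the mean squared distance from $x$ to $C$.

\begin{theorem}\label{thm:structure}
There is a constant $c_{\Gamma,A,B}$ such that, for every $X\in\cD_\Gamma$,
\[
M_A-M_B\le c_{\Gamma,A,B}\ \text{ on }R_A(X),\qquad M_A-M_B\ge c_{\Gamma,A,B}\ \text{ on }R_B(X).
\]
\end{theorem}

\begin{proof}
Suppose that two pairs $(\nu,c)$ and $(\nu',c')$ from Theorem \ref{thm:local} are valid on overlapping neighborhoods. Comparing gradients shows that $\sum_i\nu_iw_i$ and $\sum_i\nu'_iw_i$ are parallel for all $W$ in a dense subset of an open set. The determinant of their first two coordinates is the polynomial
\[
\sum_{i,l}(\nu_i\nu'_l-\nu'_i\nu_l)\,w_{i,1}w_{l,2},
\]
which must then vanish identically. So $\nu$ and $\nu'$ are proportional. Since $\nu\cdot\sigma=\nu'\cdot\sigma=1$ they are equal, and then $c=c'$.

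The pair $(\nu,c)$ is thus locally unique and locally constant. Since $U$ is connected, a single pair is valid on all of $U'$. The sets $\cA,\cB$ are invariant under permutations within $A$ and within $B$, so by uniqueness $\nu$ is invariant too. The two normalizations give $\nu_a=1/(2|A|)$ on $A$ and $\nu_b=-1/(2|B|)$ on $B$.

As $\cA$ is open and $U'$ is dense, $\nu\cdot u\le c$ holds on $\overline{\cA}$. Likewise $\nu\cdot u\ge c$ holds on $\overline{\cB}$. Theorem \ref{thm:sets}(d) gives the claim with $c_{\Gamma,A,B}=2c$.
\end{proof}

\section{Data that no such boundary can split}\label{sec:pinwheel}

\begin{definition}
A partition of a finite set into $k$ nonempty clusters is a \emph{$k$-equilibrium} if $M_A(x)\le M_B(x)$ for all clusters $A,B$ and all points $x$ of $A$.
\end{definition}

\begin{theorem}\label{thm:pinwheel}
For each $k\ge2$ and all sufficiently large $n$, there is an $n$-point subset of the plane with no $k$-equilibrium.
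\end{theorem}

For the uniform distribution on a disc, every diameter gives an equilibrium. We perturb the density so that each candidate line is turned slightly, and always in the same direction.

\begin{proof}
\emph{A distribution with no equilibrium.}
In polar coordinates $(r,\varphi)$ on the unit disc, put
\[
\psi_1=18(2r^2-1)\cos3\varphi+\sin3\varphi,\qquad \psi_2=\tfrac{35}{8}\sin6\varphi,\qquad \rho=1+\delta\psi_1+\delta^2\psi_2 .
\]
For small $\delta>0$, $\rho/\pi$ is the density of a probability distribution $P$. Only the third and sixth harmonics occur in the perturbation. So $P$ has mean $0$, and the mean squared distance from $x$ to $P$ is $\|x\|^2+\frac12$.

Let $e=(\cos\theta,\sin\theta)$ and $e'=(-\sin\theta,\cos\theta)$. Let $K_t$ be the part of the disc where $\ip{z}{e}>t$. We claim that, for small $\delta$, there are no $\theta$ and $|t|\le1/\sqrt2$ such that the conditional mean squared distances to $K_t$ and to its complement agree at every point of the line $\ip{x}{e}=t$.

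If they agree at $x$, both equal $\|x\|^2+\frac12$. This means that
\[
\int_{K_t}\bigl(2\ip{x}{z}-\|z\|^2+\tfrac12\bigr)\rho\,dz=0 .
\]
Requiring this for all $x=te+qe'$, $q\in\R$, gives two equations:
\[
G:=\int_{K_t}\bigl(2t\ip{z}{e}-\|z\|^2+\tfrac12\bigr)\rho\,dz=0,\qquad T:=\int_{K_t}\ip{z}{e'}\,\rho\,dz=0 .
\]
All error terms below are uniform in $\theta$. The constant part of $\rho$ contributes $0$ to $T$. To $G$ it contributes
\[
\int_t^1\sqrt{1-s^2}\,\Bigl(4ts+\frac{1-4s^2}{3}\Bigr)ds=t(1-t^2)^{3/2}.
\]
So $G=0$ forces $t=O(\delta)$, and then
\[
G=t+\delta\int_{K_0}(\tfrac12-r^2)\psi_1\,dz+O(\delta^2).
\]
We have $\int_0^1(\frac12-r^2)r\,dr=0$ and $\int_0^118(2r^2-1)(\frac12-r^2)r\,dr=-\frac32$, while $\int_{\theta-\pi/2}^{\theta+\pi/2}\cos3\varphi\,d\varphi=-\frac23\cos3\theta$. Therefore
\begin{equation}\label{eq:t}
t=-\delta\cos3\theta+O(\delta^2).
\end{equation}

Write $T=\delta T_1(t)+\delta^2T_2(t)$, where $T_j(t)=\int_{K_t}\ip{z}{e'}\psi_j\,dz$. The integrand of $T_1$ is even in $z$ and has integral $0$ over the disc, so $T_1(0)=0$. It is also Lipschitz. Using $\int_0^1(2r^2-1)r\,dr=0$, we get
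\[
T_1(t)=-2t\int_0^1r\,\psi_1\bigl(r,\theta+\tfrac\pi2\bigr)\,dr+O(t^2)=t\cos3\theta+O(t^2).
\]
Further, $T_2(t)=T_2(0)+O(t)$. Since $\int_{-\pi/2}^{\pi/2}\sin\alpha\sin6\alpha\,d\alpha=\frac{12}{35}$,
\[
T_2(0)=\frac{35}{24}\int_{-\pi/2}^{\pi/2}\sin\alpha\,\sin(6\theta+6\alpha)\,d\alpha=\tfrac12\cos6\theta .
\]
Together with \eqref{eq:t} this gives
\[
T=\delta^2\bigl(-\cos^23\theta+\tfrac12\cos6\theta\bigr)+O(\delta^3)=-\tfrac12\delta^2+O(\delta^3)\ne0 .
\]
The claim follows. Fix such a $\delta$.

\medskip\noindent\emph{Finite sets, $k=2$.}
Choose $n$-point subsets $X_n$ of the disc whose empirical distributions converge weakly to $P$, and in which no two complementary nonempty subsets have the same mean. Independent samples from $P$ have both properties almost surely.

Suppose that infinitely many $X_n$ have a $2$-equilibrium $\{A_n,B_n\}$. The affine function $M_{A_n}-M_{B_n}$ is nonconstant. Its zero set is a line $\ip{x}{e_n}=t_n$, with $\|e_n\|=1$, that weakly separates the two clusters.

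At $x=t_ne_n$ both mean squared distances equal the mean squared distance to all of $X_n$. This is at least the variance of $X_n$, which tends to $\frac12$. One of the clusters lies in the smaller cap cut off by the line, and each point of that cap is within distance $\sqrt{1-t_n^2}$ of $x$. Hence $t_n^2\le\frac12+o(1)$.

Along a subsequence, $(e_n,t_n)\to(e,t)$ with $|t|\le1/\sqrt2$. The limit line has $P$-measure zero and both its sides have positive measure. So the first and second moments of the two clusters converge to the conditional moments of $P$ on the two sides. The conditional mean squared distances then agree on the limit line, contrary to the claim.

\medskip\noindent\emph{Finite sets, $k\ge3$.}
Let $X'$ have $n-1$ points and no $(k-1)$-equilibrium. Add a point $z$ at distance greater than $\sqrt n\diam X'$ from $X'$. Consider a $k$-equilibrium of the new set. If $z$ shared a cluster $A$ with some $x\in X'$, then $M_A(x)>(\diam X')^2\ge M_B(x)$ for any other cluster $B$. So $z$ is alone in its cluster, and the other clusters form a $(k-1)$-equilibrium of $X'$. This is impossible.
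\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regions}]
Let $n$ be large enough for Theorem \ref{thm:pinwheel}, and suppose that a rule exists. The $n$-tuples in $\R^m$ that have a $k$-equilibrium form a finite union of closed sets. The complement is therefore open. It is also nonempty and invariant under scaling. So $\cD$ contains sets of arbitrarily small diameter with no $k$-equilibrium.

Theorem \ref{thm:structure} provides finitely many constants $c_{\Gamma,A,B}$. Choose $X\in\cD$ with no $k$-equilibrium and with $(\diam X)^2$ smaller than the absolute value of every nonzero constant. Let $\Gamma=\Gamma(X)$. Evaluating the two inequalities of Theorem \ref{thm:structure} at a point of $A$ and at a point of $B$ gives $|c_{\Gamma,A,B}|\le(\diam X)^2$. So $c_{\Gamma,A,B}=0$ for all distinct $A,B\in\Gamma$. The same inequalities now say that $\Gamma$ is a $k$-equilibrium of $X$, a contradiction.
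\end{proof}

By Theorem \ref{thm:bridge}, this also proves Theorem \ref{thm:main}.

\section{Which combinations of properties can be met}\label{sec:examples}

The following familiar methods show that Theorem \ref{thm:main} needs its hypotheses. \emph{Min-sum clustering} minimizes
\[
Q_{\rm sum}(\Gamma)=\sum_{C\in\Gamma}\sum_{\{i,l\}\subseteq C}\|z_i-z_l\|^2,
\]
which is \eqref{eq:Q} without the factors $1/|C|$. The consistency of such sums is known \cite{Zadeh}, and so is the spherical shape of the boundaries \cite{Inaba}. We include the short arguments. For both objectives, ties are broken by a fixed order on the partitions of the index set.

\begin{theorem}\label{thm:examples}
\begin{enumerate}
\item[(a)] $k$-means-ideal is convex and stable. For $m=1$ and $k=2$ it is also continuously consistent.
\item[(b)] Min-sum clustering is consistent and stable, and any two of its clusters are strictly separated by a sphere or a hyperplane.
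\item[(c)] Assigning each point to the nearest of $z_1,\dots,z_k$, with ties going to the lowest index, is convex and consistent.
\end{enumerate}
\end{theorem}

\begin{proof}
For either objective, splitting a cluster lowers the cost. So an optimal partition into $k$ clusters is better than every partition into fewer. Different partitions have different cost polynomials, because the term $\ip{x_i}{x_l}$, $i\ne l$, occurs exactly when $i$ and $l$ share a cluster. Hence the sets $X$ with a unique optimal partition $\{C_1,\dots,C_k\}$ are dense. To show that such an $X$ is regular, it suffices to examine an arbitrary sequence of samples with $Y$ fixed, $N\to\infty$ and $\varepsilon\to0$.

(a) It is standard that in a $k$-means optimum of distinct points, each point is strictly closer to the mean of its own cluster than to any other mean. This gives convexity. Consider the cost of a sample as a function of $k$ centers. Divided by $N$, it converges to the cost of $X$, uniformly on bounded sets. So the optimal centers converge to the means of the $C_j$, whose open Voronoi cells serve as the regions.

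Let $m=1$ and $k=2$. Optimal clusters are intervals, and a continuous path of data sets preserves the order of the points. Up to reflection, the chosen partition and any competing interval partition have the form $\Gamma=\{J_1\cup J_2,J_3\}$ and $\Gamma'=\{J_1,J_2\cup J_3\}$, for consecutive blocks with sizes $n_i$ and means $\mu_i$. Then
\[
Q(\Gamma')-Q(\Gamma)=\frac{n_2n_3}{n_2+n_3}(\mu_3-\mu_2)^2-\frac{n_1n_2}{n_1+n_2}(\mu_2-\mu_1)^2 .
\]
The distance between the means of two blocks is the average distance between their points. So this difference does not decrease along the path. Hence $\Gamma$ stays optimal and no new ties arise.

(b) The difference $Q_{\rm sum}(\Gamma')-Q_{\rm sum}(\Gamma)$ is a sum of squared distances between clusters of $\Gamma$ minus a sum of squared distances within them. It does not decrease under a $\Gamma$-transformation, which gives consistency.

For an optimal partition, let $s_j(y)$ be the sum of squared distances from $y$ to cluster $j$. Let $z$ lie in cluster $j$ and $z'$ in another cluster $l$. Neither moving $z$ to cluster $l$ nor swapping $z$ with $z'$ lowers the cost, so
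\begin{equation}\label{eq:minsum}
s_j(z)\le s_l(z),\qquad (s_l-s_j)(z)-(s_l-s_j)(z')\ge2\|z-z'\|^2 .
\end{equation}
By the second inequality, a level set of $s_l-s_j$ strictly separates the two clusters. Such a level set is a sphere or a hyperplane.

For stability, pass to a subsequence of samples along which the fraction of the points near $x_i$ that is placed in cluster $j$ converges, to $\pi_{ij}$ say. The optimal cost divided by $N^2$ then tends to
\[
\sum_{i<l}\sum_j\pi_{ij}\pi_{lj}\|x_i-x_l\|^2 ,
\]
and this limit is at most the optimal cost of $X$. It is also the expected cost of the random partition of $X$ that puts each $x_i$ into cluster $j$ with probability $\pi_{ij}$, independently. So every outcome of positive probability is the unique optimum. Changing the label of a single point cannot leave a partition into $k$ nonempty clusters unchanged. Hence all $\pi_{ij}$ are $0$ or $1$, and they describe $\{C_1,\dots,C_k\}$.

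After relabeling, $s_j/N$ thus converges locally uniformly to $S_j(y)=\sum_{i\in C_j}\|y-x_i\|^2$. Put $R_j=\{y:S_j(y)<S_l(y)\text{ for all }l\ne j\}$. By uniqueness of the optimum, $R_j$ contains the points of $C_j$. The polynomials $S_j-S_l$ are therefore nonzero, and the union of the $R_j$ is dense. The first inequality in \eqref{eq:minsum} shows that the samples are eventually split along these regions.

(c) The cells are disjoint intersections of open or closed half-spaces, and $z_j$ lies in cell $j$ for $j\le k$. A $\Gamma$-transformation does not increase the distance from a point to its own center and does not decrease its distance to the other centers.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

The question of \cite{KK} offered two explanations for the inconsistency of $k$-means, and the truth lies between them. Euclidean space is not the cause, since min-sum clustering is consistent and stable there. Nor is the particular objective, since every stable method with convex clusters fails, already in the plane. For two clusters, restricting the axiom to continuous deformations helps only on the line. A user who wants Kleinberg's consistency and a stable partition of the sample space has to accept nonconvex regions, and spherical boundaries are then enough.

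Several questions remain open. We do not know whether stability in Theorem \ref{thm:main} can be replaced by $k$-richness, the requirement that every partition into $k$ clusters is returned for some data. We have not settled continuous consistency for $k\ge3$, or full consistency for $m=1$. Our proof gives no explicit value of $n_0$ in Theorem \ref{thm:regions}. Finally, for randomized methods one may ask only that a $\Gamma$-transformation never lowers the probability of returning $\Gamma$. Choosing the centers in Theorem \ref{thm:examples}(c) uniformly at random has this property. It would be interesting to know whether such a method can have convex clusters and still recover well separated groups with probability close to one.

\end{document}
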